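# Weighted KV Cache Eviction Under Self-Generated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic KV eviction keeps $m$ sampled cache entries and corrects attention by importance sampling. If the importance weights have a bounded second moment, its bias and mean squared error (MSE) are $O(1/m)$ for any query independent of the sample. Generated queries are not independent of it, because the sample influences the tokens that produce them. We determine the worst-case error of one attention head after $T$ generated tokens, treating the rest of the network as an abstract decoder. We show that (1) under greedy decoding over a vocabulary $\Sigma$, the worst-case MSE is $\Theta(|\Sigma|^T/m)$ for $200\le|\Sigma|^T\le m$, so one token can make it constant; (2) under sampled decoding with Lipschitz logits and a bounded $\alpha$-th moment, $\alpha\ge2$, the MSE is
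$$O\big(\min\{1,\ 1/m+T/m^2+T^{\alpha/2}/m^{\alpha-1}\}\big);$$
and (3) for $T\ge C\log^3m$, no rule that keeps $m$ entries with fixed nonnegative weights improves on this rate, even if it knows the decoder. In this model, a budget of $m$ entries lasts for $\Theta(m^{2-2/\alpha})$ sampled tokens.

## 1 Introduction

KV cache eviction saves memory by discarding entries stored for a prompt. Geh et al. [1] put it on a statistical footing. They keep the entries hit by $m$ draws from a proposal and correct attention by self-normalized importance sampling. From [2, Theorem 2.1] they obtain bias and MSE $O(1/m)$, with a constant proportional to the second moment of the importance weights.

That theorem concerns a target chosen independently of the draws. In generation, the draws are made once and then reused. They affect the first token, the first token determines the next query, and the same draws must answer that query. The text can thus steer attention toward the entries on which the sample is least representative.

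This paper finds the price of that feedback. It depends on how tokens are chosen and on the tails of the importance weights, as Table 1 shows. Under sampled decoding, the estimator of [1] has the smallest worst-case MSE available to any fixed reweighting, up to constants.

| Queries | Importance weights | Worst-case MSE | Constant error at |
|---|---|---|---|
| fixed in advance [1, 2] | second moment | $1/m$ | never |
| greedy | second moment | $\lvert\Sigma\rvert^T/m$ | $T\approx\log_{\lvert\Sigma\rvert}m$ |
| sampled | second moment | $T/m$ | $T\asymp m$ |
| sampled | $\alpha$-th moment | $\frac1m+\frac{T}{m^2}+\frac{T^{\alpha/2}}{m^{\alpha-1}}$ | $T\asymp m^{2-2/\alpha}$ |
| sampled | bounded | $\frac1m+\frac T{m^2}$ | $T\asymp m^2$ |

**Table 1: Feedback changes the error of probabilistic eviction.** Rates hold up to constants and are capped at one. The greedy row assumes $200\le|\Sigma|^T\le m$. The sampled rows assume Lipschitz logits and are tight for $T\ge C\log^3m$.

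We make three contributions:

1. **We show that one greedy token can cause constant bias**, in dimension three and with bounded second moment at every query (Section 3).
2. **We bound bias and MSE under sampled decoding**, assuming Lipschitz logits and a moment condition, with no dependence on dimension, vocabulary or prompt length (Section 4).
3. **We prove a matching MSE lower bound for every weighted eviction rule**, which determines how long a budget lasts (Sections 5 and 6).

## 2 Preliminaries

For a measure $\nu$ on $[t]=\{1,\dots,t\}$ we write $\nu(f)=\sum_i\nu(i)f(i)$. Unmarked norms are Euclidean. Related work is discussed in Appendix A.

**Attention.** A head holds prompt entries $(k_i,v_i)_{i\in[t]}$ in dimension $d$. Each *history* $u$ of at most $T$ generated tokens determines a query $q_u$ and $|u|+1$ decode time entries, which are never evicted. All values have norm at most one.

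Let $p_u$ be the exact softmax distribution over all entries, and let $\pi$ be a proposal with full support on $[t]$. The importance weights are $w_u(i)=p_u(i)/\pi(i)$. The decode time entries have total attention $b_u=1-\pi(w_u)$ and attention-weighted mean value $\bar v_u$. The exact output is $o_u=\pi(w_uv)+b_u\bar v_u$.

**Weighted eviction.** A *weighted eviction with budget $m$* is a random nonnegative measure $\nu$ on $[t]$ with at most $m$ atoms. It may depend on the cache, the decoder and $T$, but it is independent of the randomness used to sample tokens. The head then outputs
$$\hat o_u=\frac{\nu(w_uv)+b_u\bar v_u}{\nu(w_u)+b_u}.$$
This amounts to adding $\log(\nu(i)/\pi(i))$ to the attention logit of each kept entry. The definition covers top-$k$ methods, nonnegatively weighted coresets and the temperature-scaled corrections of [1]. *Probabilistic eviction* [1, Algorithm 1] is the case $\nu=\frac1m\sum_{j=1}^m\delta_{x_j}$ with independent $x_j\sim\pi$.

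**Decoding.** After a history $u$, a map $F_u$ turns the head's outputs at all prefixes of $u$ into logits in $\mathbb R^\Sigma$. *Greedy* decoding takes their argmax. *Sampled* decoding draws from their softmax, with any temperature absorbed into $F_u$. The queries, decode time entries and logit maps form the *decoder*. An *instance* is a cache, a proposal and a decoder.

Any head of a standard transformer fits this description once the evictions of the other heads are frozen. Its queries, keys and values come from lower layers, which see its outputs only through the emitted tokens.

Let $Y\in\Sigma^T$ be the text generated after eviction, and put $e=\hat o_Y-o_Y$. Both outputs use the same query, so divergence from the full-cache text is not itself counted as error.

> **Goal.** Determine the worst-case bias $\|\mathbb Ee\|$ and MSE $\mathbb E\|e\|^2$ as functions of $m$ and $T$.

## 3 Greedy Decoding Finds the Sample

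There are $|\Sigma|^T$ possible final queries, which gives a union bound. Under greedy decoding, that bound is tight.

**Theorem 1.** *Consider probabilistic eviction with greedy decoding.*

*(i) If $\pi(w_u^2)\le\kappa^2$ for all $u$, then $\mathbb E\|e\|^2\le16\kappa^2|\Sigma|^T/m$.*

*(ii) If $200\le|\Sigma|^T\le m$, there is an instance with $d=3$ and $\kappa=2$ on which $\|\mathbb Ee\|\ge\frac1{25}\sqrt{|\Sigma|^T/m}$.*

*Proof sketch.* Make a $1/m$ fraction of the prompt into needles with distinct values. With constant probability exactly one needle is drawn. Under uniform attention it decides the argmax, so the decoder spells out its name. The next query attends to that needle, whose weight the correction has inflated. Appendix B has the full proof. ∎

For $T=1$ and $|\Sigma|=m$, the bias is at least $1/25$ for every $m\ge200$. The decoder is then just a linear readout followed by a lookup of the next query.

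## 4 Sampling Hides the Sample

An argmax can reveal an arbitrarily small change in the logits, whereas a softmax draw reveals it slowly. To quantify this, we bound how strongly the network amplifies the head's output.

**Definition 1 (Regular instance).** Let $\alpha\in[2,\infty]$ and $\kappa,\gamma\ge1$. An instance is *$(\alpha,\kappa,\gamma)$-regular* if both of the following hold.

- For every history, $\|w_u\|_{L^\alpha(\pi)}\le\kappa$.
- For every $y\in\Sigma^T$ and all sequences $(a_s),(a'_s)$ in the unit ball,
$$\sum_{s=0}^{T-1}\big\|F_{y_{\le s}}(a_0,\dots,a_s)-F_{y_{\le s}}(a'_0,\dots,a'_s)\big\|_\infty^2\le\gamma^2\sum_{s=0}^{T-1}\|a_s-a'_s\|^2 .$$

Thus $\gamma$ bounds the Lipschitz constant of the upper layers, viewed as a map on sequences, divided by the temperature. Define
$$\varepsilon_\alpha(m,N)=\frac1m+\frac N{m^2}+\frac{N^{\alpha/2}}{m^{\alpha-1}},\qquad \beta_\alpha(m,N)=\frac{\sqrt N}m+\frac{N^{\alpha/2}}{m^{\alpha-1}},$$
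omitting the last term of each when $\alpha=\infty$.

**Theorem 2.** *On an $(\alpha,\kappa,\gamma)$-regular instance with $T\ge1$, probabilistic eviction with sampled decoding satisfies*
$$\mathbb E\|e\|^2\le C\,\varepsilon_\alpha(m,\gamma^2T),\qquad\|\mathbb Ee\|\le C\,\beta_\alpha(m,\gamma^2T),$$
*where $C$ depends only on $\alpha$ and $\kappa$.*

*Proof sketch.* Put $\eta=\gamma\sqrt T/m$ and compare generation with and without one draw. Their likelihood ratio typically moves by $O(\eta)$, and it exceeds $2$ with probability $O(\eta^\alpha)$. The typical movement contributes bias $\eta$. The rare event can occur for any of the $m$ draws and contributes $m\eta^\alpha$. A separate argument keeps all $T$ denominators away from zero. Appendix C has the full proof. ∎

The instance of Theorem 1 is $(2,2,1)$-regular. For $T=1$ and $|\Sigma|=m$, switching from greedy to sampled decoding therefore lowers its MSE from a constant to $O(1/m)$.

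## 5 No Reweighting Does Better

One might hope to improve Theorem 2 with a better proposal, dependent sampling, or weights optimized for the decoder at hand. None of these improves the worst-case MSE rate.

**Theorem 3.** *Fix $\alpha\in[2,\infty]$. There are $c,C>0$ such that the following hold under sampled decoding whenever $m\ge C$ and $T\ge C\log^3m$.*

*(i) On some $(\alpha,2,1)$-regular instance, every weighted eviction with budget $m$ has $\mathbb E\|e\|^2\ge c\min\{1,\varepsilon_\alpha(m,T)\}$.*

*(ii) On some $(\alpha,2,1)$-regular instance, every weighted eviction with budget $m$ and total mass one has $\|\mathbb Ee\|\ge c\min\{1,\beta_\alpha(m,T)\}$. This includes probabilistic eviction.*

*For finite $\alpha$, the term $T^{\alpha/2}/m^{\alpha-1}$ in both bounds is attained with $|\Sigma|=2$, $d=O(\log^3m)$ and $t=O(m^\alpha)$.*

*Proof sketch.* The moment condition permits weight $a^{-1/\alpha}$ on a set of proposal mass $a$. A kept entry of mass $1/m$ in that set shifts the output by about $a^{-1/\alpha}/m$. This is detectable with $T$ tokens when $a\approx(\sqrt T/m)^\alpha$, and a random set of that size contains a kept entry with probability about $\min\{1,ma\}$.

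The decoder then bisects the set. Each halving permits a larger weight, so the costs form a geometric series. Once the entry is located, a single query produces constant error. Hashing and a sweep over scales make the search work for every $\nu$. Random sign queries supply the other terms. Appendix D has the full proof. ∎

## 6 Budget vs Horizon

Theorems 2 and 3 together give the optimal rate.

**Corollary 4.** *Fix $\alpha$, and let $m\ge C$ and $T\ge C\log^3m$. Over $(\alpha,2,1)$-regular instances with sampled decoding, both probabilistic eviction and the best weighted eviction have worst-case MSE $\Theta(\min\{1,\varepsilon_\alpha(m,T)\})$.*

Keeping the error below a sufficiently small constant therefore takes a budget $m\asymp T^{\alpha/(2\alpha-2)}$. Under the second-moment assumption alone, the budget must be linear in the length of the response. With bounded weights, $m\asymp\sqrt T$ suffices.

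For $\alpha>2$, the fixed-query MSE rate $O(1/m)$ survives exactly as long as $T=O(m^{\min\{1,\,2-4/\alpha\}})$. Moments beyond the second do not affect that rate for a fixed query, but they govern how long it lasts during generation.

## 7 Conclusion

A sample drawn at eviction time has to answer queries that it helped to create. Under greedy decoding, this can destroy the importance sampling guarantee in one step. Under sampled decoding with Lipschitz logits, the error grows at a rate set by the tails of the weights, and no fixed reweighting slows it in the worst case. A better worst-case guarantee needs stronger assumptions or a different kind of correction, such as weights that change with the query.

## A Related Work

**KV eviction.** The estimator studied here is that of [1]. Chen et al. [3] prove nearly tight bounds for the same class of weighted subsets, for a query fixed independently of the eviction. Haverbeck et al. [4] give minimax rates for a given distribution of future queries. Xie and Alanwar [5] derive per-step error certificates from Poisson sampling. The coresets of [6] are accurate simultaneously on a ball of queries, so feedback within that ball cannot harm them, but their size is exponential in the product of the key and query norms.

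**Adaptive data analysis.** Reusing a sample for adaptively chosen queries is the subject of [7–11]. For bounded queries, the scale $\sqrt T/m$ is familiar from that work, and quadratic barriers appear in [12, 13]. Our case $\alpha=\infty$ carries this picture over to self-normalized attention. The variance-sensitive guarantees of [10, 11] concern bounded or light-tailed queries. As far as we know, the finite-moment term $T^{\alpha/2}/m^{\alpha-1}$ and the horizon $m^{2-2/\alpha}$ are new, both as upper and as lower bounds.

**Techniques.** Softmax sampling is the exponential mechanism of [14]. Appendix C borrows leave-one-out comparison from [10], stopping on one draw's accumulated influence from [15], and soft selection of the worst query from [8]. Appendix D uses the majority attack of [7, 16], small-bias sets [19], and a measurement schedule like that of compressive binary search [17, 18].

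## B Greedy Decoding

For any nonnegative measure $\nu$, put
$$A_u=(\nu-\pi)\big(w_u(v-o_u)\big),\qquad D_u=b_u+\nu(w_u)=1+(\nu-\pi)(w_u).$$
Since $\pi(w_u(v-o_u))+b_u(\bar v_u-o_u)=0$, the error $e_u=\hat o_u-o_u$ equals $A_u/D_u$. Both outputs lie in the unit ball, so
$$\|e_u\|\le2,\qquad e_u=A_u+(1-D_u)e_u,\qquad\|e_u\|\le\|A_u\|+2|D_u-1|.\tag{1}$$

*Proof of Theorem 1.* (i) For fixed $u$ we have $\mathbb E\|A_u\|^2\le4\kappa^2/m$ and $\mathbb E(D_u-1)^2\le\kappa^2/m$. Hence $\mathbb E\|e_u\|^2\le16\kappa^2/m$ by (1). Sum over $u\in\Sigma^T$.

(ii) Let $J=|\Sigma|^T$ and $t=mJ$, and let $\pi$ be uniform. Choose distinct unit vectors $z_y\in\mathbb R^2$, one for each $y\in\Sigma^T$, with first coordinate at least $1/2$. Needle $y$ has key $(z_y,1)$ and value $(z_y,0)$. All other keys and values are zero, including those at decode time.

For $|u|=s<T$ the query is zero, so $w_u\le1$. The logit of a token $\sigma$ is
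$$\max\{\langle(z_y,0),\hat o_u\rangle:\ y_{s+1}=\sigma\}.$$

At a final history $y$, the query is $(Hz_y,\frac12\log t-H)$. Needle $y$ then has unnormalized attention $\sqrt t$, and each non-needle has unnormalized attention $1$. Take $H$ so large that the other needles together have at most $1$. Then $\pi(w_y^2)\le2t^2/(t-J)^2\le4$. Writing $\rho=\sqrt{J/m}\le1$, we also have
$$\|o_y\|\le\frac{\sqrt t+1}{t-J}\le\frac4{\sqrt t}=\frac{4\rho}J .$$

With probability $(1-1/m)^{m-1}\ge1/\mathrm e$, exactly one draw is a needle, say $y$. Each output before the last is then a positive multiple of $(z_y,0)$, so greedy decoding emits $y$. At the final query, that needle has corrected weight $t\sqrt t/m=\rho t$. All other entries together have weight at most $t+T+1\le2t$. The first coordinate of $\hat o_Y$ is therefore at least $\frac12\rho/(\rho+2)\ge\rho/6$.

That coordinate is never negative, so $\|\mathbb Ee\|\ge\rho\big(\frac1{6\mathrm e}-\frac4J\big)\ge\rho/25$. ∎

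## C Upper Bound

Here $\lesssim$ hides constants depending only on $\alpha$ and $\kappa$. Put $\eta=\gamma\sqrt T/m$ and $\varepsilon=\varepsilon_\alpha(m,\gamma^2T)$. Thus $\varepsilon=1/m+\eta^2+m\eta^\alpha$, without the last term if $\alpha=\infty$. Since $\|e\|\le2$, we may assume $\eta\le1$, and hence $T\le m^2$.

### C.1 Removing One Draw

Define the *guarded* output $\tilde o_u=o_u+A_u/\tilde D_u$, where $\tilde D_u=\max\{D_u,1/2\}$. It is a convex combination of $o_u$ and $\hat o_u$.

Let $\nu^-=\frac1m\sum_{j\ge2}\delta_{x_j}$, and mark quantities computed from $\nu^-$ with a minus sign. We have $\|A_u-A_u^-\|\le2w_u(x_1)/m$ and $|\tilde D_u-\tilde D_u^-|\le w_u(x_1)/m$. Therefore
$$\|\tilde o_u-\tilde o_u^-\|=\frac{\|A_u-A_u^-+(\tilde o_u^--o_u)(\tilde D_u^--\tilde D_u)\|}{\tilde D_u}\le\frac{8w_u(x_1)}m.\tag{2}$$

Let $Q$ be the law of $(x_1,\dots,x_m,Y)$ when the decoder receives the outputs $\tilde o_u$. Let $P$ be the law when it receives $\tilde o_u^-$. Under $Q$, the draws are exchangeable given $Y$. Under $P$, the draw $x_1\sim\pi$ is independent of everything else. Set
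$$L=\frac{dQ}{dP},\qquad\delta=Q(L>2),\qquad h^2=\mathbb E_P\min\{1,(L-1)^2\}.$$

**Lemma 5.** *We have $h^2\lesssim\eta^2$ and $\delta\lesssim\eta^2$. If $\alpha<\infty$, then also $\delta\lesssim\eta^\alpha$.*

*Proof.* Let $a$ be $2$ or, if it is finite, $\alpha$. Let $\Delta_s$ be the sup-norm distance between the two logit vectors for token $s$, and put $V=\sum_{s=1}^T\Delta_s^2$. Definition 1 and (2) give
$$V\le\frac{64\gamma^2}{m^2}\sum_{s<T}w_{Y_{\le s}}(x_1)^2.$$
Independence under $P$ and Minkowski's inequality give $\mathbb E_PV^{a/2}\le(8\kappa\eta)^a$.

Use the filtration generated by all the draws and the first $s$ tokens. The likelihood ratios $L_s$ of those tokens form a $P$-martingale with $L_0=1$. Each $\Delta_s$ is predictable, and $|\log(L_s/L_{s-1})|\le2\Delta_s$.

Put $\Delta_{T+1}=0$. Let $\tau$ be the first $s\in\{0,\dots,T\}$ with $L_s>2$ or $\Delta_{s+1}>1$, and let $\tau=\infty$ if there is none. The stopped martingale has increments of size at most $2(\mathrm e^{2\Delta_s}-1)\le13\Delta_s$. Its final value $M=L_{\tau\wedge T}$ is at most $2\mathrm e^2$.

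Burkholder's inequality [20] states that $\mathbb E|\sum_sd_s|^a\le C_a\mathbb E(\sum_sd_s^2)^{a/2}$ for martingale differences $d_s$. Hence $\mathbb E_P|M-1|^a\lesssim\eta^a$, and
$$P(\tau<\infty)\le P(V>1)+P(M>2)\lesssim\eta^a .$$
On $\{\tau=\infty\}$ we have $L=M\le2$. So $\delta\le Q(\tau<\infty)=\mathbb E_P[M\mathbf 1_{\tau<\infty}]\lesssim\eta^a$. Taking $a=2$ also gives $h^2\le P(\tau<\infty)+\mathbb E_P(M-1)^2\lesssim\eta^2$. ∎

We use Lemma 5 through two changes of measure. If $0\le g\le R$, then
$$\mathbb E_Qg\le2\mathbb E_Pg+R\delta,\qquad\mathbb E_Pg\le2\mathbb E_Qg+4Rh^2,\tag{3}$$
where the second bound uses $P(L<1/2)\le4h^2$. If $\|g\|\le R$ and $\mathbb E_Pg=0$, then
$$\|\mathbb E_Qg\|\le h\,(\mathbb E_P\|g\|^2)^{1/2}+R\delta.\tag{4}$$
To see (4), write $L-1=(\min\{L,2\}-1)+(L-2)_+$. Apply Cauchy–Schwarz to the first part and $\mathbb E_P(L-2)_+\le\delta$ to the second.

### C.2 The Denominators

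**Lemma 6.** $Q\big(D_{Y_{\le s}}<1/2\text{ for some }s<T\big)\lesssim\eta^2+1/m$.

*Proof.* Let $B=\kappa^2$ and $\bar w_s=\min\{w_{Y_{\le s}},B\}$. Put $\phi_s=\pi(\bar w_s)-\bar w_s$ and $G_s=\nu(\phi_s)$, so that $|\phi_s|\le B$. Since $(w-B)_+\le w^2/(4B)$, we have $D_{Y_{\le s}}\ge3/4-G_s$.

Define $c_0>0$ by $\mathrm e^{2c_0B}=1+1/(16B)$. Put $\lambda=c_0m$ and
$$f_s=\frac{\mathrm e^{\lambda G_s}}{\mathrm e^{\lambda/4}+\sum_{j<T}\mathrm e^{\lambda G_j}},\qquad f=\sum_{s<T}f_s\le1.$$
If some denominator is below $1/2$, then some $G_s$ exceeds $1/4$, and so $f\ge1/2$. It suffices to bound $S=\mathbb E_Qf$.

Each index with $G_s<1/8$ has $f_s\le\mathrm e^{-\lambda/8}$. Therefore
$$\mathbb E_Q\sum_sf_sG_s\ge S/8-2BT\mathrm e^{-\lambda/8}.$$

Replacing $\nu$ by $\nu^-$ changes each $\lambda G_s$ by at most $c_0B$, so $|f_s^--f_s|\le f_s/(16B)$. Let $g=\sum_sf_s^-\phi_s(x_1)$. By exchangeability,
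$$\mathbb E_Q\sum_sf_sG_s=\mathbb E_Q\sum_sf_s\phi_s(x_1)\le\mathbb E_Qg+S/16.$$

Now $\mathbb E_Pg=0$ and $|g|\le\min\{B,2Bf\}$. By (3), $\mathbb E_Pg^2\lesssim S+h^2$. Combining the last two displays with (4) and Lemma 5 gives
$$S\lesssim\eta\sqrt{S+\eta^2}+\eta^2+m^2\mathrm e^{-c_0m/8}.$$
Hence $S\lesssim\eta^2+1/m$. ∎

### C.3 The Final Query

Let $\Pi$ denote Euclidean projection onto the unit ball.

**Lemma 7.** *For each $y\in\Sigma^T$, let $\xi_y$ be a vector-valued function on $[t]$ with $\pi(\xi_y)=0$ and $\pi(\|\xi_y\|^2)\le5\kappa^2$. If $\alpha=\infty$, assume also that $\|\xi_y\|\le5\kappa^2$. Then $X=\Pi(\nu(\xi_Y))$ satisfies*
$$\mathbb E_Q\|X\|^2\lesssim\varepsilon,\qquad\|\mathbb E_QX\|\lesssim\eta+\varepsilon.$$

*Proof.* If $\alpha<\infty$, replace $\xi_y$ by $\xi_y\mathbf 1\{\|\xi_y\|\le m\}$ and recenter it. This does not increase the second moment, and the recentering has norm at most $5\kappa^2/m$. By (3) and exchangeability, some draw is truncated with $Q$-probability at most $m(10\kappa^2/m^2+\delta)\lesssim\varepsilon$. Outside that event, $X$ moves by $O(1/m)$. So it suffices to treat the modified functions.

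In both cases we may thus assume $\|\xi_y\|\le R$, where $R=2m$ if $\alpha<\infty$ and $R=5\kappa^2$ otherwise. By Lemma 5, $R\delta\lesssim\varepsilon$.

Write $\xi=\xi_Y(x_1)$ and $X^-=\Pi(\nu^-(\xi_Y))$. Then $\|X-X^-\|\le\|\xi\|/m$. By (3), $\mathbb E_Q\|\xi\|^2\lesssim1+R^2\delta\lesssim m\varepsilon$.

Let $S=\mathbb E_Q\langle\nu(\xi_Y),X\rangle$, which is at least $\mathbb E_Q\|X\|^2$. Exchangeability gives
$$S=\mathbb E_Q\langle\xi,X\rangle\le\mathbb E_Q\langle\xi,X^-\rangle+O(\varepsilon).$$
The variable $g=\langle\xi,X^-\rangle$ has $|g|\le R$ and $\mathbb E_Pg=0$. Independence under $P$ and (3) give
$$\mathbb E_Pg^2\lesssim\mathbb E_P\|X^-\|^2\lesssim\mathbb E_Q\|X^-\|^2+h^2\lesssim S+\varepsilon.$$
By (4), $S\lesssim\eta\sqrt{S+\varepsilon}+\varepsilon$. Hence $S\lesssim\varepsilon$.

Finally, $\|z-\Pi z\|\le\langle z,\Pi z\rangle$ for every $z$. Using exchangeability and (4) once more, $\|\mathbb E_QX\|\le\|\mathbb E_Q\xi\|+S\lesssim\eta+\varepsilon$. ∎

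*Proof of Theorem 2.* Apply Lemma 7 to the $\pi$-centered version of $(w_y(v-o_y),\,w_y)$. Then $\nu(\xi_Y)=(A_Y,D_Y-1)$. Let $X'$ consist of the first $d$ coordinates of $X$. Treating the cases $\|\nu(\xi_Y)\|\le1$ and $\|\nu(\xi_Y)\|>1$ separately, (1) gives
$$\|e\|\le3\|X\|,\qquad\|e-X'\|\le3\|X\|^2.$$
Thus $\mathbb E_Q\|e\|^2\lesssim\varepsilon$ and $\|\mathbb E_Qe\|\lesssim\eta+\varepsilon$.

The true process can be coupled with $Q$ so that they agree until a denominator falls below $1/2$. By Lemma 6, their total variation distance is $O(\varepsilon)$. Since $\|e\|\le2$, both bounds transfer to the true process. Finally, $1/m\le\eta$ and $\eta^2\le\eta$, so $\eta+\varepsilon\le3\beta_\alpha(m,\gamma^2T)$. ∎

## D Lower Bound

### D.1 Probes

Let $\pi$ be uniform. Give every prompt entry the same unit value, identified with the scalar $1$, and give every decode time entry the value $0$. The decode time keys are supported on one spare coordinate, on which prompt keys vanish. The query uses that coordinate to set their total unnormalized attention to $t$.

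With $g(i)=\exp\langle q,k_i\rangle$ and $\psi(z)=z/(1+z)$, we then have
$$w=\frac g{1+\pi(g)}\le g,\qquad o=\psi(\pi(g)),\qquad\hat o=\psi(\nu(g)).$$

A *probe* of $g$ is a generated sign with mean $\min\{\nu(g),3\}/20$. It is produced by the logits $\pm\operatorname{artanh}(\psi^{-1}(a)/20)$, where $a$ is $\hat o$ clipped to $[0,3/4]$. These logits are $1$-Lipschitz in the current output, so $\gamma=1$. Zero logits, with $g\equiv1$, supply fair coins and idle steps. All earlier results are available to the decoder through the history.

We prove bounds for each deterministic $\nu$, and they extend to random $\nu$ by averaging. Let $Z$ be the total mass of $\nu$. If $Z\notin[1/2,2]$, the final query $g\equiv1$ has error at least $1/6$.

A decoder can use its first two tokens to choose at random among up to four strategies on the same cache. This loses at most a factor $4$ in MSE. In the MSE bounds we always include $g\equiv1$ as one strategy, and so we may assume $Z\in[1/2,2]$.

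Call an entry *heavy* if $\nu(i)\ge1/(4m)$. Heavy entries have total mass at least $1/4$.

### D.2 Locating a Kept Entry

**Proposition 8.** *Let $2\le\alpha<\infty$, $m\ge C$ and $T\ge C\log^3m$. There is an $(\alpha,2,1)$-regular instance with $|\Sigma|=2$, $d=O(\log^3m)$ and $t=O(m^\alpha)$ such that every $\nu$ with at most $m$ atoms and $Z\in[1/2,2]$ satisfies*
$$\min\{\mathbb Ee,\ \mathbb Ee^2\}\ge c\min\{1,T^{\alpha/2}/m^{\alpha-1}\}.$$

*Proof.* **Keys.** Let $r=\lceil\alpha\log_2(4m)\rceil$, and index the $t=2^r$ entries by $\mathbb F_2^r$. Fix a multiset $\mathcal C$ of linear forms such that at most a $(1+1/r)/2$ fraction of them vanish at any nonzero point. By Hoeffding's inequality and a union bound, one exists whose size is a power of two in $[2r^3,4r^3)$. It spans the dual space. The key of $i$ is $((-1)^{\ell(i)})_{\ell\in\mathcal C}$ together with a constant coordinate.

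Suppose a set $I$ is defined by prescribing the values of some forms in $\mathcal C$. For any $W,H>0$, a query can realize $g(i)=W\mathrm e^{-Hn(i)}$, where $n(i)$ counts the violated prescriptions. As $H\to\infty$, this tends to $W\mathbf 1_I$. There are finitely many histories, and token probabilities and errors converge uniformly over $\nu$ with $Z\le2$. It therefore suffices to use queries $g=W\mathbf 1_I$ with $\pi(g^\alpha)\le1$.

**A random tree.** The decoder draws $r$ independent uniform forms from $\mathcal C$. It deletes those spanned by earlier ones and extends the rest, within $\mathcal C$, to a basis $\ell_1,\dots,\ell_r$. A *node* of depth $l$ is a set obtained by prescribing $\ell_1,\dots,\ell_l$, and it has $\pi$-mass $2^{-l}$.

The span of $\ell_1,\dots,\ell_l$ contains the first $l$ draws. So two distinct entries share their depth-$l$ node with probability at most $((1+1/r)/2)^l\le\mathrm e\,2^{-l}$.

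**The search.** Let $K\ge100$ be a constant fixed below. Let $l_0$ be the least integer with
$$2^{l_0}\ge\max\{Km,\ (Km/\sqrt T)^\alpha\}.$$
For large $C$ we have $l_0\le r$. The decoder runs one round for each $j\ge0$ such that $\mu_j=2^j/(4m)$ is at most $2$. There are at most $r$ rounds, and each has $j\le l_0$.

Round $j$ starts at a uniformly random node of depth $l_0-j$ and descends to a leaf. Its $k$-th step compares the two children at depth $l=l_0-j+k$. Put
$$W=\min\{2^{l/\alpha},1/\mu_j\},\qquad\theta=W\mu_j.$$
For each child $I$, the decoder probes $W\mathbf 1_I$ exactly $\lceil C_1k/\theta^2\rceil$ times, where $C_1$ is an absolute constant. It then moves to the child with the larger sum. These queries satisfy $\pi(g^\alpha)\le1$.

Since $\alpha\ge2$,
$$\theta\ge\min\Big\{1,\ \frac K{4\sqrt T}\,2^{k/\alpha+j/2}\Big\}.$$
The rounds and their coins therefore use at most
$$O(r^3)+\frac{32C_1T}{K^2}\sum_{j\ge0,\,k\ge1}k\,2^{-2k/\alpha-j}$$
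tokens. Choose $K=K(\alpha)$ so that the second term is at most $T/2$.

**Success probability.** A heavy entry $i$ has *class* $j$ if $\mu_j\le\nu(i)<2\mu_j$. Call it *isolated* if the other entries in its node of depth $l_0-j$ have total mass at most $\mu_j/2$. By Markov's inequality, it fails to be isolated with probability at most
$$\frac{2\mathrm e\,2^{j-l_0}}{\mu_j/2}\le\frac{16\mathrm e}K\le\frac12.$$
Hence the total mass $M\le2$ of isolated heavy entries has $\mathbb EM\ge1/8$.

Suppose round $j$ starts at the node of an isolated entry $i$ of class $j$. Along the path to $i$, the correct child has mass in $[\mu_j,2.5\mu_j]$ and its sibling has mass at most $\mu_j/2$. No probe reaches the cap of $3$, so the two probe means differ by at least $\theta/40$. For large $C_1$, Hoeffding's inequality bounds the error probability at step $k$ by $4^{-k}$. The round thus reaches $i$ with probability at least $1/2$.

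Now condition on the tree. Isolated entries of the same class occupy distinct starting nodes. The node of such an entry $i$ is chosen with probability $2^{j-l_0}\ge2m2^{-l_0}\nu(i)$. The rounds are independent, so some round returns a heavy entry with probability at least
$$1-\exp(-m2^{-l_0}M)\ge m2^{-l_0}M/2.$$
Averaging over the tree gives probability at least $m2^{-l_0}/16$.

**The final query.** For each returned leaf $i$, the decoder probes $4m\mathbf 1_{\{i\}}$ a large constant times $r$ times. This is allowed because $(4m)^\alpha\le t$. It selects the leaf $i^*$ with the largest sum. If some returned leaf is heavy, Hoeffding's inequality and a union bound give $4m\nu(i^*)\ge1/2$ with probability at least $1/2$.

For large $C$, at most $T-2$ tokens have been used. The decoder idles until time $T$ and then queries $4m\mathbf 1_{\{i^*\}}$. We obtain $\hat o\ge1/3$ with probability at least
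$$p=m2^{-l_0}/32\ge c'\min\{1,T^{\alpha/2}/m^{\alpha-1}\}.$$
Always $\hat o\ge0$, and $o\le(4m)^{1-\alpha}\le p/12$ for large $C$. Thus $\mathbb Ee\ge p/4$ and $\mathbb Ee^2\ge p/16$. ∎

### D.3 Bounded Weights

**Proposition 9.** *Let $T\ge8$. On some $(\infty,2,1)$-regular instance, every $\nu$ with at most $m$ atoms has $\mathbb Ee^2\ge c\min\{1,1/m+T/m^2\}$. On another, every such $\nu$ with $Z=1$ has $\mathbb Ee\le-c\min\{1,\sqrt T/m\}$.*

*Proof.* Let $t\in[32m,64m)$ be a power of two. Use standard basis vectors as keys, so that every positive $g$ is realizable. Let $\Phi$ consist of the rows of a $t\times t$ Hadamard matrix and their negatives. A uniform $\phi\in\Phi$ has centered, orthonormal coordinates.

Take $\Sigma=\Phi\times\{\pm1\}$, with logits that ignore the first component. Each token then carries one probe result and a fresh uniform $\phi$. All queries below have $g\in[1/2,3/2]$. Thus $\nu(g)$ and $\pi(g)$ lie in $[0,3]$, where $\psi'\ge1/16$.

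**A random query.** For the final query $g=1+\phi/2$, Cauchy–Schwarz on the support of $\nu$ gives
$$\mathbb E(\nu(g)-\pi(g))^2\ge\tfrac14\sum_i(\nu(i)-1/t)^2\ge\frac{(Z-m/t)^2}{4m}\ge\frac1{20m}.$$
This strategy has MSE at least $c/m$.

**A majority query.** Choose an odd $n\in[T/2,T-3]$. Probe $1+\phi_s/2$ for $n$ independent $\phi_s$, obtaining signs $\sigma_s$. For each $i$, the products $\sigma_s\phi_s(i)$ are independent signs with mean $\nu(i)/40$. Let $\chi(i)$ be their majority.

Let $\Lambda(x)$ be the expected majority of $n$ independent signs with mean $x$. Then $\Lambda(0)=0$ and
$$\Lambda'(x)=n\binom{n-1}{(n-1)/2}2^{1-n}(1-x^2)^{(n-1)/2}.$$
So $\Lambda$ is increasing, and $\Lambda(x)\ge c\min\{1,x\sqrt n\}$ on $[0,1]$.

Put $U=\nu(\chi)-Z\pi(\chi)$ and $\Lambda_0=\Lambda(1/(160m))$. Then
$$\mathbb EU=\sum_i(\nu(i)-Z/t)\,\Lambda(\nu(i)/40).$$
Since $Z/t\le1/(16m)$, the heavy entries contribute at least $3\Lambda_0/16$. The other kept entries contribute at least $-\Lambda_0/16$, and evicted entries contribute zero. Hence $\mathbb EU\ge\Lambda_0/8\ge c\min\{1,\sqrt T/m\}$.

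The final queries $g_\pm=1\pm(\chi-\pi(\chi))/4$ have $\pi(g_\pm)=1$ and $\nu(g_\pm)=Z\pm U/4$. Averaged over the sign, $(\nu(g_\pm)-1)^2$ is at least $U^2/16$. Mixing these two strategies with the random query and with $g\equiv1$ proves the MSE bound.

For the bias, use $g_-$ alone. When $Z=1$, concavity of $\psi$ gives $\mathbb Ee\le-\psi'(1)\,\mathbb EU/4=-\mathbb EU/16$. ∎

*Proof of Theorem 3.* The instances of Proposition 9 are $(\alpha,2,1)$-regular for every $\alpha$, which settles $\alpha=\infty$. For finite $\alpha$, take whichever of Propositions 8 and 9 gives the larger bound. In part (i), mix the strategy of Proposition 8 with $g\equiv1$ as in Section D.1. In part (ii), each bias bound has the same sign for every $\nu$ of mass one, so it survives averaging over $\nu$. ∎

## E Limitations

The lower bounds use decoders built for the purpose, and we make no claim that trained models behave like them. The hard prompts grow polynomially with $m$, so the consistency result of [1] for a fixed cache is unaffected. Theorem 1 and Proposition 8 use queries of large norm. Proposition 9 uses dimension and vocabulary of order $m$.

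Theorem 1 concerns probabilistic eviction only. Theorem 3 does not cover synthetic keys or values, signed weights, or query-dependent corrections such as clipping.

Theorem 2 bounds the error of a single head with its own sample. It does not address samples shared between heads or the quality of the generated text. Its moment and Lipschitz assumptions must hold along every history, and $\gamma$ may be large in a deep network.
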